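# Nim-Values of Subtraction Games with Sublogarithmic Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

In a subtraction game, a move shrinks a heap of tokens by an amount drawn from a fixed set. Eppstein computed the nim-values of the first $n$ heap sizes in time $O(mn\log^2 n)$, where $m$ is the number of nim-values that occur. For every fixed $\varepsilon>0$, we give a Las Vegas algorithm with expected time $O(mn\log^{\varepsilon}n+n^{1+o(1)})$ on a word RAM with $\Theta(\log n)$-bit words. When $m$ is at least a fixed power of $n$, this removes all but an arbitrarily small power of the logarithm. It also beats the $mn\log n$ cost of running one general-purpose online convolution per nim-value. We further show that, if the moderate-dimension orthogonal vectors conjecture holds, no algorithm for arbitrary subtraction sets can lower either exponent in the term $mn$.

## 1 Introduction

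A *subtraction game* is specified by a set $S$ of positive integers. Two players alternately choose a heap and take from it a number of tokens that lies in $S$, and a player who cannot move loses. By the Sprague–Grundy theory, perfect play on any number of heaps is determined by the *nim-values* of single heaps,
$$g(x)=\operatorname{mex}\{g(x-s): s\in S,\ s\le x\},$$
where mex selects the least non-negative integer missing from a set. Given $n$ and $S\cap[1,n)$, we wish to compute $g(0),\dots,g(n-1)$. We write $m$ for one plus the largest of these values, so $m\le |S|+1$.

The recurrence can be evaluated directly in time $O(n|S|)$. Eppstein [7] used divide and conquer with fast convolution to find the positions of each nim-value in time $O(n\log^2 n)$, for a total of $O(mn\log^2 n)$. His main example was subtract-a-square, for which his experiments suggest that $m$ grows like $n^{0.35}$.

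How much of the factor $\log^2 n$ is needed? The convolutions in this problem are *online*: each input depends on earlier outputs. Substituting van der Hoeven's online multiplication algorithm [9] reduces the factor to $(\log n)2^{O(\sqrt{\log\log n})}$, the best bound of this form that we know to follow from earlier work. Better general-purpose subroutines cannot go much further, because online convolution of word-sized numbers requires $\Omega(\log n)$ time per output [5].

However, the $m$ convolutions share one kernel, their inputs have only $n$ nonzeros in total, and at each position we need only the first of them that vanishes. We use these facts to pass the logarithmic threshold, and we also give a limit on further progress:

- For every fixed $\varepsilon>0$, the nim-values can be computed on a word RAM, without error, in expected time $O(mn\log^\varepsilon n+n^{1+o(1)})$ (Theorem 8).
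- An $O(n^{2-\delta})$-time algorithm for all subtraction sets, for any $\delta>0$, would refute the moderate-dimension orthogonal vectors conjecture (Theorem 9).

The first term of our bound dominates whenever $m\ge n^{\alpha}$ for a fixed $\alpha>0$. We claim no improvement for very small $m$, or for finding only the positions of nim-value zero.

The algorithm uses random parities, as in Indyk's Boolean convolution algorithm [10], to rule out most candidates for each nim-value. Ordinarily this takes $\Theta(\log n)$ parities per candidate. We use far fewer, and test the surviving candidates with an exact data structure. Most of the paper is devoted to that structure.

Its closest predecessors are the data structures for entries of matrix products of Alman and Vassilevska Williams [2] and of [17], and the algorithm of [18] for selected entries of many sparse convolutions with a common dense vector. Those works seek polynomial savings. We need only a small saving in construction time, but a query time below $2^{\log^\varepsilon n}$. We obtain it by recursively combining the non-rigidity of Fourier matrices [3, 6] with rectangular matrix multiplication [4, 14, 16].

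## 2 Algorithms

### 2.1 Conventions

We use a word RAM with $\Theta(\log n)$-bit words and random bits. Fix a constant $0<\kappa\le 1/20$, on which implied constants may depend, and assume that $n$ is large. Put $\ell=\log_2 n$ and $\lambda=\lceil\log_2\ell\rceil$. The notation $\tilde O$ hides a factor $\ell^{O(1)}$.

A quantity is *mild* if it is at most $\lambda^{O(1)}$. In particular, a mild quantity is $\ell^{o(1)}$. A *margin* is a number $\eta\in(0,1/2]$ whose reciprocal is mild. A matrix with $R$ rows is *$\eta$-tall* if it has at most $R^{1-\eta}$ columns. We pad matrices with zeros as needed, and call a matrix block diagonal if it becomes so after permuting rows and columns.

A *primorial* is a product of the first several primes. Let $B^*$ be the least primorial that is at least $n^{1/\lambda}$. Its prime factors are $O(\ell)$. Put $q^*=6^{2\lambda}B^*=n^{o(1)}$. Except for the parities in Section 2.6, we compute in $\mathbb F_p$, for a prime $p\equiv1\pmod{q^*}$ with $n<p\le n(q^*)^2$.

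Such a prime exists by the quantitative form of Linnik's theorem [11, Corollary 18.8]. It states that $\psi(x;q,1)=\Omega\big(x/(\varphi(q)\sqrt q)\big)$ for large $q$ and all $x\ge q^{C}$, where $C$ is an absolute constant. We find $p$, a primitive root, and a table of inverses in time $n^{1+o(1)}$. For each $q$ dividing $q^*$ we then have the Fourier matrix $F_q=(\omega^{ij})_{0\le i,j<q}$, where $\omega$ has order $q$.

We view a Kronecker power $A^{\otimes h}$ as acting on arrays with $h$ axes. If $A=E+UW$ is square, then telescoping gives
$$A^{\otimes h}=E^{\otimes h}+\sum_{j=1}^hU_jW_j,\qquad W_j=E^{\otimes(j-1)}\otimes W\otimes A^{\otimes(h-j)},\tag{1}$$
where $U_j$ applies $U$ along axis $j$ alone. Thus $U_j$ is block diagonal, with every block equal to $U$.

### 2.2 Splitting Fourier matrices

A *layer* is a linear map that performs updates $v_i\leftarrow v_i+c_{ij}v_j$ on disjoint pairs of coordinates, and then permutes the coordinates and scales them by nonzero factors. A square matrix is *shallow* if it is a product of a mild number of layers. Inverses and transposes of shallow matrices are shallow. By Gaussian elimination, so is every invertible matrix of mild order.

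We claim no novelty for the ideas of this subsection. To our knowledge, factorizations like the following one also underlie the Fourier algorithm of [13].

**Lemma 1.** *If $q$ divides $q^*$ and $q\le\ell^2$, then $F_q$ is shallow.*

*Proof.* We use $O(\log^2q)$ layers. Put $u_i=\prod_{r=1}^i(\omega^r-1)$, which is nonzero for $i<q$. Newton interpolation of $x^j$ at $1,\omega,\omega^2,\dots$ gives
$$\omega^{ij}=u_iu_j\sum_{k\le\min(i,j)}\frac{\omega^{k(k-1)/2}}{u_k\,u_{i-k}\,u_{j-k}}.$$
So $F_q$ is a product of invertible diagonal matrices, a unit lower triangular Toeplitz matrix $L$, and $L^{\mathsf T}$. Halving the coordinates, write
$$L=\begin{pmatrix}L_1&0\\X&L_2\end{pmatrix}=\begin{pmatrix}L_1&0\\0&L_2\end{pmatrix}\begin{pmatrix}I&0\\L_2^{-1}X&I\end{pmatrix}.$$
We treat $L_1$ and $L_2$ recursively and in parallel, down to constant order. It suffices to implement the last factor in $O(\log q)$ layers.

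Both $L_2^{-1}$ and $X$ are Toeplitz. The last factor therefore consists of $O(1)$ updates $y\leftarrow y+T'Tx$, where $T$ and $T'$ are Toeplitz blocks with sides at most $q/20$. For each update, borrow other coordinates $z$, whatever their contents, and perform
$$z\leftarrow z+Tx,\qquad y\leftarrow y+T'z,\qquad z\leftarrow z-Tx,\qquad y\leftarrow y-T'z.$$

It remains to implement a single Toeplitz update $v\leftarrow v+Tw$. Embed $T$ in a circulant whose order is a power of two and at most $q/5$. By splitting each eigenvalue into two nonzero summands, write this circulant as a sum of two invertible circulants. The fast Fourier transform implements each summand $C$, and its inverse, in $O(\log q)$ layers.

For each summand, borrow coordinates $z$ disjoint from $v$ and $w$. Apply $C$ to $z$, subtract the relevant entries from $v$, and apply $C^{-1}$. Then add $w$ into $z$, repeat these three steps with addition in place of subtraction, and subtract $w$ from $z$. This restores $z$ and adds the relevant part of $Cw$ to $v$. ∎

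The next lemma uses the weight argument for Kronecker products from [1, 12].

**Lemma 2.** *Let $\ell^\kappa\le\log G\le2\ell$. Let $A$ be a product of $O(1)$ matrices with at most $G$ rows and columns. Suppose that each factor either has $\tilde O(1)$ nonzeros per row and column, or is a direct sum of Kronecker products of shallow matrices of order at least two.*

*For every margin $\gamma$ there is a margin $\beta$ such that $A=E+UW$, where $E$ has at most $G^\gamma$ nonzeros per row and column and $U$ has at most $G^{1-\beta}$ columns. The margin $\beta$ depends on $\gamma$ and the bound on the number of layers, but not on $G$. Given the layers, the decomposition takes time $G^{O(1)}$.*

*Proof.* Expand the factors of the second kind into a mild total number $\Lambda$ of matrices, each a direct sum of Kronecker products of single layers. Consider one such Kronecker product. It has $d\le\log G$ axes. Ignore its permutations and scalings, which affect neither rank nor sparsity.

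On each axis, give weight $1$ to the targets of updates, $-1$ to their sources, and $0$ to other coordinates. The weight of an index is the sum of its $d$ weights. By Hoeffding's inequality, at most a $2e^{-\tau^2/(2d)}$ fraction of indices have weight outside $[-\tau,\tau]$. Zero out their rows and columns.

The row index of any nonzero entry arises from its column index by moving from source to target on some set of axes. Each move raises the weight by two. For surviving entries this set has size at most $\tau$, so at most $(d+1)^\tau$ entries survive in each row and column.

Do this everywhere, with
$$\tau=\left\lfloor\frac{\gamma\log G}{2\Lambda\log(1+\log G)}\right\rfloor,$$
and let $E$ be the product of the resulting factors. It has $\tilde O(G^{\gamma/2})\le G^\gamma$ nonzeros per row and column. The rank of $A-E$ is at most the sum of the ranks of the changes, which is at most $4\Lambda Ge^{-\tau^2/(2\log G)}$. As $(\log G)/\tau$ is mild, this is at most $G^{1-\beta}$ for a margin $\beta$. Gaussian elimination yields $U$ and $W$. ∎

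### 2.3 Tall products

A tall matrix can be multiplied by sufficiently many vectors in time close to the output size. For fixed shapes, and up to a subpolynomial factor, this was proved by Uznański [16] and by Amanov, van den Berg, and Zuiddam [4], extending [14]. We need a smaller overhead and an explicit decoder. The construction below adapts two ideas from that work: packing polynomial multiplications together with their transposes, and separating products that share an input.

**Lemma 3.** *Let $b\ge4$ be mild, with $2b+1$ a power of three. Let $\nu\ge1$ be an integer, put*
$$R_0=\lceil(1+1/b)^{(b+1)\nu}\rceil,\qquad D_0=\lceil(1+1/b)^{b\nu}\rceil,$$
*and suppose that $R_0\le n$. There are a power of two $M_0$, an integer $G$, and linear maps $\Phi_1,\Phi_2,\Psi$ such that*
$$AY=\Psi\big(\Phi_1(A)\odot\Phi_2(Y)\big)$$
*for all $R_0\times D_0$ matrices $A$ and $D_0\times M_0$ matrices $Y$. Here $\odot$ is the entrywise product in $\mathbb F_p^G$. Moreover:*

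- *$R_0M_0\le G=\tilde O(R_0M_0)$, and $(\log G)/\log R_0$ is mild.*
- *After $G^{O(1)}$ expected setup time, each map can be applied in time $\tilde O(G)$.*
- *$\Psi$ is a product of the form described in Lemma 2.*

*Proof.* Put $d_1=(b+1)\nu$, $d_2=b\nu$, and $d=d_1+d_2$. Note that $\nu\le\log R_0\le\ell$.

*Separating the rows.* Let $\mathcal Y$ and $\mathcal Z$ be the spaces of polynomials in $d_1$ variables with individual degrees at most $b-1$ and $b$, respectively. Fix a set $\Gamma$ of $b+1$ field elements. For $r=1,\dots,R_0$, choose $c_r\in\Gamma^{d_1}$ independently at random, and put $f_r(z)=\prod_e(z_e-c_{r,e})$.

On the grid $\Gamma^{d_1}$, the support of $f_r$ is a box of side $b$. The expected number of boxes containing a given point is at most two, so the point lies in $\mu$ or more boxes with probability at most $2^\mu/\mu!$. For a suitable $2\le\mu=O(d\log b)$, with probability at least $1/2$ every point lies in at most $\mu$ boxes. Resample until this holds.

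Put $f_{r,i}=r^if_r$ for $0\le i<\mu$. Any $y_1,\dots,y_{R_0}\in\mathcal Y$ can be recovered from the $\mu$ polynomials $\sum_rf_{r,i}y_r$ as follows:

1. Evaluate these polynomials on the grid.
2. At each point $z$, solve a Vandermonde system for the at most $\mu$ values $y_r(z)$ with $f_r(z)\ne0$.
3. Interpolate each $y_r$ from its box.

Regard $f_{r,i}$ as a multiplication map $\mathcal Y\to\mathcal Z$. The recovery procedure defines linear maps $P_{r,i}:\mathcal Z\to\mathcal Y$ with $\sum_iP_{r,i}f_{r',i}=\delta_{rr'}I$. Construct $\mathcal Y',\mathcal Z',f'_{s,j},P'_{s,j}$ in the same way, with $d_2$ variables and $1\le s\le D_0$.

*One product.* View the rows of a $D_0\times b^d$ matrix as elements $y_s\in\mathcal Y\otimes\mathcal Y'$. Taking transposes in the monomial bases, put
$$X_{ij}=\sum_{r,s}A_{rs}\,f_{r,i}\otimes(f'_{s,j})^{\mathsf T},\qquad u_j=\sum_s\big(I\otimes(P'_{s,j})^{\mathsf T}\big)y_s.$$
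Then
$$\sum_jX_{ij}u_j=\sum_r(f_{r,i}\otimes I)\sum_sA_{rs}y_s.$$
From these sums the recovery procedure returns the rows $\sum_sA_{rs}y_s$ of the matrix product.

*Packing many products.* Fix $i$ and $j$. We apply $X_{ij}:\mathcal Y\otimes\mathcal Z'\to\mathcal Z\otimes\mathcal Y'$ to many inputs by one convolution on
$$H=\mathbb Z_{2b+1}^d\times\mathbb Z_K^d,$$
where $K$ is the power of two in $(d,2d]$. Call the two components of a group element its *digits* and its *tag*.

There is one input for each pair $(J,t)$, where $J$ is a set of $d_1$ coordinates and $t$ is a tag whose sum over $J$ is zero. The first $d_1$ variables occupy the coordinates in $J$, and the other variables occupy the rest. In both inputs and outputs, exponent $e$ is represented by digit $e$ inside $J$ and by digit $2b-e$ outside $J$. The input is stored at tag $t$, and its output is read at tag $t+\mathbf 1_J$. Thus $J$ is exactly where the input digits are below $b$, and exactly where the output digits are at most $b$.

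For every $J$, the kernel stores at tag $\mathbf 1_J$ the multilinear polynomial $\sum_{r,s}A_{rs}f_{r,i}f'_{s,j}$. Its variables are placed according to $J$, and its exponents $0$ and $1$ serve as digits.

Suppose that input $(J',t')$ and kernel part $J''$ contribute to output $(J,t)$. A digit below $b$ becomes a digit at most $b$, so $J'\subseteq J$, and hence $J'=J$. Summing the tags over $J$ gives $|J''\cap J|\equiv d_1\pmod K$. So $J''=J$, and then $t'=t$. Different products therefore do not interfere.

Within one product, convolution with $(x_0,x_1)$ along a coordinate in $J$ sends coefficients $(y_e)$ to $(x_0y_e+x_1y_{e-1})$. Outside $J$ it sends them to $(x_0y_e+x_1y_{e+1})$. These maps are polynomial multiplication and its transpose, so by linearity the convolution applies $X_{ij}$.

*Cost.* The $\mu^2$ convolutions, performed by Fourier transforms, use $G=\mu^2|H|$ entrywise products. They handle $M=\binom d{d_1}K^{d-1}b^d$ columns. Since $d_1$ indexes the largest term in the binomial expansion of $((b+1)+b)^d$,
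$$2|H|\ \ge\ R_0M\ \ge\ \binom d{d_1}(b+1)^{d_1}b^{d_2}K^{d-1}\ \ge\ \frac{|H|}{(d+1)K}.$$
Round $M$ down to a power of two $M_0$. Also $\log G=O(d\lambda)$, so the size bounds follow.

The decoder consists of inverse Fourier transforms, selection and summation over $j$, and the three recovery steps. Each of these is sparse or is a direct sum of Kronecker products of matrices of order $K$, $2b+1$, $b+1$, or $b$. Those matrices are shallow, by Lemma 1 or because their order is mild. Working one axis at a time applies the decoder in time $\tilde O(G)$. The same holds for $\Phi_2$, which uses transposed recovery steps and Fourier transforms. Finally, the kernels can be expanded directly in time $\tilde O(R_0D_02^d+G)=\tilde O(G)$. ∎

**Corollary 4.** *For every margin $\eta$ there is a mild $k$ with the following property. Suppose that $\log R\ge\sqrt\ell$ and $R^k\le\min(M,n)$. Then an $\eta$-tall matrix with $R$ rows can be multiplied by $M$ vectors in expected time $\tilde O(RM)$, and an $R\times R$ matrix in expected time $\tilde O(R^{1+\eta}M)$.*

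*Proof.* Take $b\ge2/\eta$ and the least $\nu$ with $R_0\ge R$. Then $R_0=O(R)$ and $D_0\ge R^{1-\eta}$. Process the vectors in groups of $M_0$, choosing $k$ so that $R^k$ exceeds both $M_0$ and the setup time. A square matrix becomes $(\eta/2)$-tall when padded to $\lceil R^{1+\eta}\rceil$ rows. ∎

### 2.4 Tall products without writing them down

Call a matrix $A$ with $R$ rows *$(M,\theta,Q)$-local* if $A\otimes I_M=LV$, where $L$ has at most $\theta RM$ columns and at most $Q$ nonzeros per row. This is an amortized form of the outer dimension of Paturi and Pudlák [15]. Applying $V$ to $M$ input vectors produces a table whose size is at most a $\theta$ fraction of the size of the product. Any entry of the product is then a combination of at most $Q$ table entries. Locality is preserved when $M$ is replaced by a multiple.

The main step of the paper is to split the decoder of Lemma 3. Both its sparse part and its low-rank part turn out to be smaller tall products.

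**Lemma 5.** *For every margin $\eta$ there is a mild $k$ with the following property. Every $\eta$-tall matrix $A$ with $R$ rows, where $\sqrt\ell\le\log R\le\ell$, is*
$$\big(M,\ 2^{-\ell^{2\kappa}},\ 2^{\ell^{6\kappa}}\big)\text{-local}$$
*for a power of two $M\le R^k$. The factorization can be found in expected time $R^k$.*

*Proof.* Put $h=\lceil\ell^\kappa\rceil$. We apply the following reduction recursively, to each tall matrix with $\log R>\ell^{5\kappa}$.

*The reduction.* In Lemma 3, take $b\ge4/\eta$ and the least $\nu$ with $D_0^h\ge R^{1-\eta}$. Then
$$\sqrt R\le R_0^h\le8^hR^{(1-\eta)(1+1/b)}\le R^{1-\eta/2}.$$
Cut $A$ into $a=\lceil R/R_0^h\rceil$ strips $A_i$ of $R_0^h$ rows, so that $R^{\eta/2}\le a\le\lceil\sqrt R\rceil$. If $Y$ has $M_0^h$ columns, the $h$th Kronecker power of the identity in Lemma 3 gives
$$A_iY=\Psi^{\otimes h}(x_i\odot\hat y).$$
Here $x_i$ depends only on $A_i$. The vector $\hat y$ is linear in $Y$ and is the same for all strips.

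Pad $\Psi$ to a $G\times G$ matrix. We have $\log G\ge(\log R)/(2h)$, and $h\log G/\log R$ is mild. So there is a margin $\gamma$ with $G^{\gamma h}\le R^{\eta/4}\le\sqrt a$. Split $\Psi=E+UW$ by Lemma 2 with this $\gamma$, and expand $\Psi^{\otimes h}$ by (1).

The vector of all $aG^h$ outputs, which includes the entries of $AY$, becomes a sum of $h+1$ terms. Each term is a block diagonal matrix applied to a linear function of $Y$:

1. In the term $E^{\otimes h}(x_i\odot\hat y)$, fix a row of $E^{\otimes h}$ and vary $i$. These $a$ outputs depend on the same set of at most $\sqrt a$ entries of $\hat y$. After copying those entries, we have a $\frac12$-tall block with $a$ rows.
2. In each other term, the blocks are copies of $U$, which is $\beta$-tall and has $G$ rows.

We have $aG^h\le\zeta RM_0^h$ for some $\zeta=\ell^{O(h)}$. Hence, if all the blocks are $(M',\theta',Q')$-local, then $A$ is
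$$\big(M_0^hM',\ (h+1)\zeta\theta',\ (h+1)Q'\big)\text{-local}.\tag{2}$$
The values of $M'$ for different blocks are powers of two, so the largest serves for all.

*Depth and margins.* Passing to a block of the first kind reduces $\log R$ to at most $\frac12\log R+1$, and resets the margin to $1/2$. Passing to a block of the second kind divides $\log R$ by at least $\ell^{\kappa/2}$, and replaces $\eta$ by a margin determined by $\eta$.

Consequently a branch has at most $2/\kappa$ steps of the second kind. This is a constant, so a single mild bound holds for the reciprocals of all margins in the recursion. The depth is $O(\lambda)$, and the values of $\log R$ decrease geometrically along each branch. It follows that the final $M$, the number of subproblems, and the time to form all the matrices explicitly are at most $R^k$ for a mild $k$.

*The leaves.* A leaf has $\ell^{4\kappa}/4\le\log R\le\ell^{5\kappa}$, because its parent had $\log R>\ell^{5\kappa}$. The trivial factorization $A=A\cdot I$ shows that it is $(1,2^{-\ell^{3\kappa}},2^{\ell^{5\kappa}})$-local. Applying (2) through $O(\lambda)$ levels multiplies the last two parameters by at most $2^{O(h\lambda^2)}$. This gives the stated bounds. ∎

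The matrix $V$ is itself tall, so we can apply it quickly without knowing anything more about it.

**Corollary 6.** *For every margin $\eta$ there is a mild $k$ with the following property. Suppose that $\log R\ge\sqrt\ell$ and $R^k\le\min(M,n)$. Given an $\eta$-tall matrix with $R$ rows, and $M$ vectors, we can build in expected time $O(RM2^{-\ell^\kappa})$ a structure that returns any entry of their product in time $O(2^{\ell^{6\kappa}})$.*

*Proof.* Let $A\otimes I_{M_*}=LV$ be the factorization from Lemma 5. Pad $V$ to $R'=\lceil RM_*2^{-\ell^{2\kappa}}\rceil$ rows. By increasing $M_*$ by a power of two of size at most $R$, we may assume that $R'\ge R$. The number of columns of $V$ is at most $R^{1-\eta}M_*\le R'R^{-\eta/2}$. Since $\log R'/\log R$ is mild, $V$ is $\eta'$-tall for a margin $\eta'$.

Concatenate the input vectors in groups of $M_*$, and apply $V$ to all groups by Corollary 4. For large enough mild $k$, there are enough groups, and the cost of finding $L$ and $V$ is absorbed. The time is $\tilde O(RM2^{-\ell^{2\kappa}})$. A query evaluates one row of $L$. ∎

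### 2.5 Sparse convolutions

We next reduce a batch of sparse convolutions with a common kernel to tall products.

**Lemma 7.** *Let $T$ be an $N\times N$ Toeplitz matrix, with $n^{1/\lambda}\le N\le n$. Suppose that $M\ge n^{1/\lambda}$ vectors are given by lists of their nonzeros, at most $N$ in total. In expected time $O(MN/\ell+N^{1+o(1)})$ we can build a structure that returns any entry of $Tc$, for any of these vectors $c$, in time $2^{O(\ell^{6\kappa})}$.*

*Proof.* Reverse the columns of $T$ and the entries of the vectors, so that each matrix entry depends on the sum of its indices. Let $h=h_1h_2$, for mild integers $h_1,h_2\ge2\lambda$ to be chosen below. Let $B$ be the least primorial that is at least $2\lceil N^{1/h}\rceil$. Then $B$ divides $B^*$, the ratio $\ell/\log B$ is mild, and
$$N':=B^h\le N\ell^{O(h)}.$$

Write indices with $h$ digits in base $\lceil N^{1/h}\rceil$. Sums of two digits are below $B$, so $T$ is a submatrix of a matrix $(s(x+y))_{x,y\in\mathbb Z_B^h}$. The latter equals $F\Delta F$, where $F=F_B^{\otimes h}$ and $\Delta$ is diagonal. By the Chinese remainder theorem, $F_B$ is, up to permutations, a Kronecker product of Fourier matrices of prime orders $O(\ell)$. Hence $\Delta$ can be found in time $\tilde O(N')$, and Lemmas 1 and 2 apply to $F_B$ and its Kronecker powers.

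*Two splittings.* We choose the parameters in the following order.

1. Group the axes into $h_1$ *long axes* of length $B_1=B^{h_2}$. Split $F_B^{\otimes h_2}$ by Lemma 2 with $\gamma_1=1/\lambda$. The resulting margin $\beta_1$ does not depend on $h_1$ or $h_2$.
2. Choose $h_1$ so that $B_1^{2k}\le n^{1/\lambda}$ for the values of $k$ that Corollaries 4 and 6 assign to the margins $\beta_1/2$ and $\beta_1/4$. This is possible because $B_1\le n^{2/h_1}$.
3. Split $F_B$ by Lemma 2 with $\gamma_2=\beta_1/(2h_1)$. The resulting margin $\beta_2$ does not depend on $h_2$.
4. Choose $h_2\ge2/\beta_1$ so that $B^k\le n^{1/\lambda}$ for the values of $k$ assigned to $\beta_2$ and $\beta_2/2$.

These choices justify every use of the corollaries below. By (1),
$$F=E+\sum_{j\le h_1}U_jW_j=E'+\sum_{i\le h}U'_iW'_i.$$
Here $E$ and $E'$ are Kronecker powers. They have at most $(N')^{\gamma_1}$ and $(N')^{\gamma_2}=B_1^{\beta_1/2}$ nonzeros per row and column, respectively. For an input $c$, put $y_j=W_jc$ and $z_i=W'_i\Delta Fc$. Then
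$$F\Delta Fc=E'\Delta Ec+\sum_jE'\Delta U_jy_j+\sum_iU'_iz_i.\tag{3}$$

*Computing $y_j$.* First apply the rectangular factor of $W_j$, along long axis $j$, at a cost of $O(B_1)$ per nonzero of $c$. The result is an array of size at most $N'B_1^{-\beta_1}$. Apply the square factors along the other long axes, to all $M$ inputs together, by Corollary 4 with margin $\beta_1/2$. This costs $\tilde O(MN'B_1^{-\beta_1/2})$.

*Computing $z_i$.* Let $Z_i$ apply only the rectangular factor of $W'_i$, along axis $i$. We first find
$$Z_i\Delta Fc=Z_i\Delta Ec+\sum_j(Z_i\Delta U_j)y_j.$$
The first term is computed directly from the nonzeros of $c$.

The matrix $Z_i\Delta U_j$ is block diagonal, with one block for each setting of the coordinates outside axis $i$ and long axis $j$. There are $N'/X$ blocks, where $X=B_1$ if axis $i$ belongs to long axis $j$, and $X=BB_1$ otherwise. Pad each block to $R=\lceil XB^{-\beta_2}\rceil\le B_1^2$ rows. Its number of columns is at most
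$$XB_1^{-\beta_1}\le RB\,B_1^{-\beta_1}\le RB_1^{-\beta_1/2}\le R^{1-\beta_1/4}.$$
So Corollary 4 applies all the blocks in time $\tilde O(MN'B^{-\beta_2})$. The remaining square factors of $W'_i$ then cost $\tilde O(MN'B^{-\beta_2/2})$, by Corollary 4 with margin $\beta_2/2$.

*Answering queries.* We store each term of (3) separately. The vectors $E'\Delta Ec$ have $N^{1+o(1)}$ nonzeros altogether, and we keep them in sorted lists. Each $U'_i$ is block diagonal with $\beta_2$-tall blocks of $B$ rows, to which we apply Corollary 6.

For $E'\Delta U_j$, consider $B_1$ rows whose indices agree outside long axis $j$. Because $E'$ is a Kronecker power, these rows together involve at most $B_1^{\beta_1/2}$ settings of the column coordinates outside that long axis. Each setting accounts for at most $B_1^{1-\beta_1}$ entries of $y_j$. The rows therefore form a $(\beta_1/2)$-tall block. We copy out its inputs and apply Corollary 6. The copying costs $\tilde O(MN'B_1^{-\beta_1/2})$ in total.

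Forming all the blocks takes time $\tilde O(N')B_1^{O(1)}=N^{1+o(1)}$, and the work on sparse vectors has the same bound. All other work takes time $\tilde O(MN'2^{-\ell^\kappa})$. This is $O(MN/\ell)$, because $\log(N'/N)$ is mild. A query makes one binary search and $h_1+h$ queries to the structures of Corollary 6. ∎

### 2.6 Nim-values

Let
$$c_t(x)=\big|\{a<x: x-a\in S,\ g(a)=t\}\big|$$
count the moves from $x$ to positions of nim-value $t$. Then $g(x)$ is the least $t$ with $c_t(x)=0$. We process positions in increasing order, assuming for now that we know a bound $m'\ge m$. We maintain two sources of information about the counts.

*Exact counts.* We follow the divide-and-conquer pattern of [7]. On reaching a position $x>0$, let $N$ be the largest power of two dividing $x$. If $N\ge n^{1/\lambda}$, we apply Lemma 7 to the moves from $[x,x+N)$ into $[x-N,x)$. The matrix has $T_{ij}=1$ when $N+i-j\in S$, and $T_{ij}=0$ otherwise. The vectors are the indicators of the $m'$ nim-values within $[x-N,x)$, padded with zero vectors until there are at least $n^{1/\lambda}$ of them. They have $N$ nonzeros in total. Summing over the $O(\ell)$ choices of $N$, the expected construction time is $O(m'n+n^{1+o(1)})$.

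The binary expansion of $x$ partitions $[0,x)$ into intervals whose lengths are distinct powers of two. Each interval of length at least $n^{1/\lambda}$ already has a structure that covers $x$. The shorter intervals have total length $O(n^{1/\lambda})$. We scan them once for each $x$, tallying their contributions by nim-value. Since all counts are below $p$, any $c_t(x)$ can now be found exactly in time $Q=2^{O(\ell^{6\kappa})}$.

*Signatures.* Put $\rho=\lceil\ell^{7\kappa}\rceil$, and give each position an independent random $\rho$-bit label. The *signature* $\sigma_t(x)$ is the exclusive-or of the labels of the positions counted by $c_t(x)$. Each of the $m'\rho$ signature bits, as a function of $x$, is an online convolution modulo two with the indicator of $S$.

Pack these bit streams in groups of $w=\lceil\ell\rceil$, and view each group as one stream over $\mathbb F_{2^w}$. The kernel has entries $0$ and $1$, so convolution over this field acts separately on each bit. Logarithm tables, built in time $n^{1+o(1)}$, give constant-time field operations.

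Van der Hoeven [9] computes the first $n$ coefficients of a product of power series over a field of characteristic two using $(n\log n)2^{O(\sqrt{\log\log n})}$ operations. His algorithm is online: it outputs coefficient $i$ before reading any input coefficient beyond $i$. Using the series $\sum_{s\in S}z^{s-1}$, we obtain the signatures at $x$ as soon as $g(0),\dots,g(x-1)$ are known. The total time is
$$\lceil m'\rho/w\rceil\,n\ell\,2^{O(\sqrt\lambda)}=O(m'n\ell^{8\kappa}+n^{1+o(1)}).$$

To evaluate position $x$, we perform the following steps for $t=0,1,2,\dots$:

1. If $\sigma_t(x)\ne0$, proceed to the next $t$.
2. Otherwise compute $c_t(x)$ exactly. If it is zero, set $g(x)=t$ and stop.

**Theorem 8.** *For every fixed $\varepsilon>0$, a Las Vegas algorithm on a word RAM with $\Theta(\log n)$-bit words computes the nim-values of the first $n$ positions of any subtraction game in expected time*
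$$O(mn\log^\varepsilon n+n^{1+o(1)}),$$
*where $m$ is one plus the largest of these nim-values.*

*Proof.* A nonzero signature implies a nonzero count, and a value is accepted only after an exact test. By induction on $x$, the algorithm is correct for every choice of labels.

In particular, the set of positions counted by $c_t(x)$ does not depend on the labels. If this set is nonempty, then $\sigma_t(x)=0$ with probability $2^{-\rho}$. The expected number of exact tests is therefore at most $n+m'n2^{-\rho}$. Since $Q=n^{o(1)}$ and $Q2^{-\rho}=O(1)$, these tests cost $O(m'n+n^{1+o(1)})$ in expectation. Reading the signatures takes time $O(m'n\rho)$. With the costs above, the total is $O(m'n\ell^{8\kappa}+n^{1+o(1)})$.

If $m$ is unknown, begin with $m'=1$. Whenever a position rejects every $t<m'$, double $m'$ and restart. There are $O(\ell)$ runs, and their values of $m'$ sum to $O(m)$. Finally, take $\kappa=\min(\varepsilon/8,1/20)$. ∎

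## 3 Hardness

Can the term $mn$ be reduced by a polynomial factor? In the *orthogonal vectors* problem, we are given $u_1,\dots,u_N,v_1,\dots,v_N\in\{0,1\}^d$, and must decide whether some $u_t$ and $v_i$ have disjoint supports. The moderate-dimension conjecture [8], in its randomized form, asserts that no algorithm does this in time $N^{2-\delta}d^{O(1)}$ for any $\delta>0$. Several other fine-grained hypotheses were refuted in 2026, but to our knowledge this one remains open.

**Theorem 9.** *Let $0<\delta<1$. If the nim-values of the first $n$ positions of every subtraction game can be computed in expected time $O(n^{2-\delta})$, then orthogonal vectors can be solved in expected time $O((Nd)^{2-\delta})$.*

*Proof.* Add a coordinate $0$, with $u_t[0]=0$ and $v_i[0]=1$ for all $t$ and $i$. Put $Z=8(d+1)N$. We encode the vectors in a greedy process, and then realize that process as a game.

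*The process.* Let $A$ consist of four groups of integers:

- the *keys* $0,\dots,N$;
- the *switch* $Z$;
- the *probes* $\pi_j=3Z+2Nj$ for $0\le j\le d$, and the *data* $\pi_j+t$ for all $t,j$ with $u_t[j]=0$;
- the *tests* $7Z+i$ for $1\le i\le N$.

The following differences are *forbidden*: the number $Z$, each data element minus $Z$, and $7Z+i-\pi_j$ whenever $v_i[j]=1$.

The four groups lie within distance less than $Z/4$ above $0,Z,3Z,7Z$, respectively. The six differences among $0,1,3,7$ are distinct, so each forbidden difference can occur only between the two groups used to define it. Also, $7Z+i-\pi_j$ determines both $i$ and $j$.

In round $t=0,1,\dots,N$, scan $t+A$ in increasing order. Take a number if no earlier round took it and it has no forbidden difference from a number already taken in this round.

Round $0$ takes the keys, the probes, and the data. It omits the switch because of key $0$, and omits the tests because of probe $\pi_0$.

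By induction, round $t\ge1$ behaves as follows. Among the shifted keys only $N+t$ is still free, and it is taken. The shifted switch $Z+t$ is taken next, and it excludes all the shifted data. The shifted probe $\pi_j+t$ is free, and is taken, exactly when $u_t[j]=1$. Hence the shifted test $7Z+i+t$ avoids all forbidden differences exactly when $u_t$ and $v_i$ are orthogonal. In that case it is taken now or was taken earlier. So some number above $7Z$ is taken if and only if there is an orthogonal pair.

*The game.* Put $W=8Z$ and $n=8W=O(Nd)$. Let $S=[1,n)\setminus T$, where
$$T=\{1\}\ \cup\ \{4y:0<y<W,\ y\text{ not forbidden}\}\ \cup\ \{4(W+a)-1,\ 4(W+a):a\in A\}.$$
As in [7], the positions of nim-value $k$ can be selected greedily. Scan the positions that have no smaller nim-value, and select each one whose differences from the previous selections all lie in $T$.

We claim that for $k=2t+e$, with $0\le t\le N$ and $e\in\{0,1\}$, the selected positions are
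$$\{2k,2k+1\}\ \cup\ \{4(W+y)+2e: y\text{ is taken in round }t\}.$$
By induction on $k$, the first two available positions are $2k$ and $2k+1$. Both are selected, since $1\in T$. Any later selection $x$ must have both $x-2k$ and $x-2k-1$ in $T$. The only consecutive elements of $T$ are the pairs in its third part, so $x=4(W+t+a)+2e$ for some $a\in A$.

Such a position has a smaller nim-value exactly when $t+a$ was taken in an earlier round, because the two choices of $e$ use different residues modulo four. Two such positions differ by an element of $T$ exactly when the corresponding difference in $A$ is not forbidden. The selection thus reproduces round $t$, proving the claim.

An orthogonal pair therefore exists if and only if $g(4(W+y))\le2N+1$ for some $7Z<y<W$. Constructing $S$ and checking this condition take time $O(Nd)$. ∎

Since $m\le n$, the conjecture rules out replacing $mn$ in Theorem 8 by $m^{1-\delta}n$ or by $mn^{1-\delta}$. The games in the reduction have $m=\Omega(n/d)$, so this does not exclude faster algorithms for particular games or for restricted ranges of $m$.

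## 4 Conclusions

For subtraction games with polynomially many nim-values, we have reduced the expected time per position and nim-value from $O(\log^2n)$ to $O(\log^\varepsilon n)$, for every fixed $\varepsilon>0$. Under the moderate-dimension orthogonal vectors conjecture, a polynomial saving valid for all subtraction sets is impossible.

The improvement is asymptotic. The constants are very large, and we have not implemented the algorithm. Apart from the additive $n^{1+o(1)}$ term, only the signatures cost more than $O(mn)$, so a cheaper way to compute them would improve the bound further. It also remains open whether randomness can be avoided, and whether a similar overhead is possible when $m$ is small.
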